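# Instance-Optimal Attack-Resistant Fairness for Smooth Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that promises merit-based fairness may favor one participant over another only when the first is truly better, even if its feedback has been manipulated. For $\beta$-Hölder rewards in dimension $d$ with margin exponent $\alpha$, Zhang and Wang (2026) found the minimax regret of this promise up to logarithmic factors when $\alpha\beta\le d$. They left open the case $\alpha\beta>d$ and the case of an unknown corruption budget. We determine the cost of fairness up to constant factors for each instance, arm and context, under a coverage condition weaker than their assumptions and with no margin condition. With horizon $T$, failure probability $\delta$ and corruption budget $C$, an arm with gap $\Delta$ at a context must receive exposure of order
$$\min\big\{T,\ \log(1/\delta)\,\Delta^{-2-d/\beta}+C\,\Delta^{-1-d/\beta}\big\}$$
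there, and one algorithm attains this everywhere at once. Minimax rates with no logarithmic gap follow in all regimes. When $\alpha\beta>d$, the earlier exponent is sharp for $d\ge3$ but can be too large for $d\le2$. The lower bound holds even when no attack occurs, so fair policies cannot adapt to an unknown budget. Without coverage, fair regret can be polynomially larger.

## 1 Introduction

A platform that chooses which seller, creator or worker to present to each arriving user is distributing exposure while it learns. Merit-based fairness (Joseph et al., 2016) protects these participants: one of them may be shown more often than another only if its expected reward is strictly higher. The platform must therefore keep showing an inferior participant until the data certify that it is inferior. Participants who can tamper with ratings or clicks make certification slower.

Zhang and Wang (2026) study this problem when fairness must hold for all contexts and rounds on one high-probability event, and an adversary may corrupt rewards by a total amount $C$. Their bounds for linear rewards are tight. For Hölder-smooth rewards they assume regular optimal regions, a margin condition and a boundary-growth condition. They prove regret $\widetilde O(\psi_T+\chi_{C,T})$ if $\alpha\beta<d$ and $\widetilde O(\psi_T+C)$ otherwise, where
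$$\psi_T=T^{\frac{\beta+d-\alpha\beta}{2\beta+d}},\qquad \chi_{C,T}=C^{\frac{\beta(1+\alpha)}{\beta+d}}T^{\frac{d-\alpha\beta}{\beta+d}}.$$
Their lower bound matches up to logarithms when $\alpha\beta\le d$. For $\alpha\beta>d$ it is only $\Omega(C)$.

This leaves three questions. *What does fairness cost on a given instance, rather than on the worst one? What is the exact minimax regret, in particular when $\alpha\beta>d$? Can a fair policy pay only for the corruption that actually occurs?*

One quantity answers all three. Define the *certification time* of a gap $u$ by
$$N(u)=\log(1/\delta)\,u^{-2-d/\beta}+C\,u^{-1-d/\beta},\qquad N(0)=\infty. \tag{1}$$
Every fair policy must keep an arm with gap $u$ in play for order $N(u)$ rounds, and our algorithm drops it after order $N(u)$ rounds. The minimax problem then reduces to the geometric question of how much context mass can have a small positive gap. The term in $C$ is paid for the budget that the policy promises to withstand, whether or not an attack takes place.

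### 1.1 Main Contributions

#### 1.1.1 Algorithmic Design

Our algorithm computes confidence intervals from the realized design. It is therefore fair for every context distribution and all Hölder rewards (Theorem 1), whereas the earlier fairness guarantee relied on density and geometric assumptions. The algorithm stores the shortest interval found so far, and it keeps each arm active for a constant factor longer than fairness requires. An arm is thus measured accurately at a context before nearby samples of it disappear. No polylogarithmic burn-in is needed.

#### 1.1.2 Sharp Guarantees

Theorems 2 and 3 give matching bounds on the exposure of each arm at each context. Theorem 4 derives the minimax rates in Table 1. For example, when $d=1$, $\beta=3$, $\alpha=1/2$ and $C=0$, the earlier bound is $\widetilde O(T^{5/14})$ and the minimax regret is $\Theta(T^{1/7}\log^{6/7}T)$. Theorem 5 shows that regular optimal regions cannot replace our coverage condition when there are three arms.

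**Table 1.** Minimax fair regret for $\delta=1/T$, with $\zeta=(\log T/T)^{\beta/(2\beta+d)}$.

| Regime | Earlier upper bound | Earlier lower bound | Exact order (Theorem 4) |
|---|---|---|---|
| $\alpha\beta<d$ | $\widetilde O(\psi_T+\chi_{C,T})$ | $\psi_T+\chi_{C,T}$ | $T\zeta^{1+\alpha}+\chi_{C,T}$ |
| $\alpha\beta=d$ | $\widetilde O(\psi_T+C)$ | $\psi_T+C$ | $T\zeta^{1+\alpha}+C\log(2T/C)$ |
| $\alpha\beta>d=1$ | $\widetilde O(\psi_T+C)$ | $C$ | $T\zeta^{1+1/j}+C$ |
| $\alpha\beta>d=2$, $\frac23<\alpha<1$ | $\widetilde O(\psi_T+C)$ | $C$ | $T\zeta^{2}\log T+C$ |
| $\alpha\beta>d$, all other cases | $\widetilde O(\psi_T+C)$ | $C$ | $T\zeta^{1+\alpha}+C$ |

Here $j$ is the largest odd integer not exceeding $1/\alpha$. The last column refers to our class of instances, which is larger than the earlier one. In the last three rows it is also the exact order on the earlier class, taken with uniform constants (Section 3.1).

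### 1.2 Related Work

**Fairness in Sequential Decision-Making.** Joseph et al. (2016) introduced meritocratic fairness and the chaining of confidence intervals, which we use. Our model and fairness criterion come from Zhang and Wang (2026). So do the corruption-dependent bandwidth and the use of an attack that hides a tie. Xue et al. (2026) obtain minimax rates under a different constraint, which asks that similar contexts receive similar action distributions.

**Smooth Contextual Bandits and Confidence Intervals.** Perchet and Rigollet (2013) treat $\beta\le1$. Hu et al. (2022) treat $\beta\ge1$ by local polynomial regression in epochs, a scheme we also follow. The plateau instances in our lower bounds adapt those of Audibert and Tsybakov (2007). That smoothness restricts the margin exponent was noted by Audibert and Tsybakov and by Hu et al.; Proposition 2 is a quantitative statement of this kind. Our intervals are bias-aware linear intervals in the tradition of Donoho (1994) and Armstrong and Kolesár (2018). Theorem 3 is a bandit analogue of Low's (1997) result that honest intervals cannot adapt. Its stochastic part uses a standard change of measure (Kaufmann et al., 2016).

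**Robustness to Corruption.** Widening intervals by a known budget goes back to Lykouris et al. (2018). The cost of an unknown budget has been studied without fairness, for instance by Bogunovic et al. (2021) and by Castiglioni and Stradi (2026).

### 1.3 Notation and Organization

We write $\mathcal B(x,r)$ for the closed Euclidean ball and $\ell$ for the largest integer strictly below $\beta$. The number of monomials of degree at most $\ell$ in $d$ variables is $M$. The constants $c,c_1,\dots$ and those hidden in $\lesssim,\gtrsim,\asymp$ may depend on $K,d,\beta,\sigma$, on the constants in the assumptions in force and, unless stated otherwise, on the tuning parameter $\gamma$. They never depend on $T$, $\delta$, $C$, the instance or the context.

Section 2 sets up the model. Section 3 gives the algorithm and the instance-wise bounds. Section 4 treats minimax regret, and Section 5 concludes. All proofs are in the Supplemental Material.

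## 2 Preliminaries

There are $K\ge2$ arms. Contexts $x_1,\dots,x_T$ are i.i.d. from a law $\mu$ with support $\mathcal X\subseteq[0,1]^d$. In round $t$ the policy draws an arm $\pi_t$ from a distribution $p_t(\cdot\mid x_t)$, where the rule $p_t$ is determined by the earlier observations. It then observes
$$\tilde y_t=f_{\pi_t}(x_t)+c_t+\xi_{\pi_t,t},\qquad f_k:\mathcal X\to[0,1].$$
The noises $\xi_{k,t}$ are independent, centered and $\sigma$-sub-Gaussian with $\sigma>0$. They are independent of the contexts and of the policy's randomization. An *instance* consists of $\mu$, $f=(f_1,\dots,f_K)$ and the noise laws. The adversary knows the instance and chooses $c_t$ from everything up to and including round $t$, subject to $\sum_t|c_t|\le C$ on every sample path.

**Definition 1** (Zhang and Wang, 2026). A policy is *$(\delta,C)$-fair* on a class of instances if, for each instance in the class and each such adversary, the following holds with probability at least $1-\delta$. For all $t\le T$, $x\in\mathcal X$ and arms $i,k$,
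$$p_t(i\mid x)>p_t(k\mid x)\quad\Longrightarrow\quad f_i(x)>f_k(x).$$

Throughout, $T\ge256$, $0\le C\le T$ and $e^{-T}\le\delta\le T^{-1/2}$. This covers the earlier choice of $\delta$, which is $1/T$ up to logarithms. Put $\Lambda=\log(1/\delta)$, so that $\Lambda\ge4\log2$ and $\log T\le2\Lambda$.

The *gap* of arm $k$ is $\Delta_k=\max_if_i-f_k$, and its *optimal region* is $\mathcal R_k=\{x\in\mathcal X:\Delta_k(x)=0\}$. Its *exposure* at $x$ is
$$V_k(x)=\sum_{t=1}^T\mathbb E\,p_t(k\mid x).$$
Since $x_t$ is independent of $p_t$, the expected regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{\pi_t}(x_t)=\sum_k\int\Delta_kV_k\,d\mu. \tag{2}$$
We compare it with
$$\Phi_T=\sum_k\int\Delta_k\min\{T,N(\Delta_k)\}\,d\mu .$$

## 3 An Instance-Optimal Robust Fair Algorithm

### 3.1 Smooth Contextual Bandit Problem

In this section $\beta>0$ is arbitrary. Let $\rho=T^{-\beta/(2\beta+d)}+(C/T)^{\beta/(\beta+d)}$.

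**Assumption 1 (Smoothness).** For each arm $k$ and each $x\in\mathcal X$ there is a polynomial $P_x$ of degree at most $\ell$ with $|f_k(x')-P_x(x')|\le L\|x'-x\|^\beta$ for all $x'\in\mathcal X$. We write $f\in\mathcal H(L)$.

**Assumption 2 (Contexts).** The law $\mu$ has a density bounded by $p_{\max}$, and $\mu(\mathcal B(x,r))\ge\kappa r^d$ for all $x\in\mathcal X$ and $0<r\le1$, where $\kappa>0$.

**Assumption 3 (Coverage).** There are $A\ge1$ and $\theta>1/\beta$ such that
$$\mu\big(\mathcal B(x,h)\cap\{\Delta_k\le Au\}\big)\ge\kappa h^d$$
whenever $u\ge\rho$, $\Delta_k(x)\le u$ and $Au^\theta\le h\le u^{1/\beta}$.

Coverage says that an arm which is nearly optimal at $x$ is nearly optimal on a fixed fraction of the estimation window around $x$. It allows arms that are never optimal. For $\beta\le1$ it follows from Assumptions 1 and 2 with $A=1+2L$.

For comparison, call a set $E$ *regular* if $\mathrm{Leb}(E\cap\mathcal B(x,r))\ge c_0\mathrm{Leb}(\mathcal B(x,r))$ for all $x\in E$ and $r\le r_0$. Besides a margin condition, Zhang and Wang assume the following.

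- **(Z1)** The rewards are $\beta$-Hölder with $\beta>1$ and are $L_1$-Lipschitz. The density lies in $[p_{\min},p_{\max}]$ on $\mathcal X$. Each $\mathcal R_k$ is nonempty and regular.
- **(Z2)** For some $\theta\in(1/\beta,1]$, each arm satisfies either $\sup\Delta_k\le\rho$, or $\operatorname{dist}(x,\mathcal R_k)\le\tilde c\,\Delta_k(x)^\theta$ for all $x\in\mathcal X$.

They write $\theta=\beta'/\beta$, and they state the growth inequality only for $x$ within a distance $\mathfrak r$ of $\mathcal R_k$. Farther away they use compactness to obtain $\Delta_k\ge c_{\mathfrak r}>0$, and their guarantees depend on $c_{\mathfrak r}$. Each of their instances therefore satisfies (Z2) after $\tilde c$ is replaced by $\max\{\tilde c,\sqrt d\,c_{\mathfrak r}^{-\theta}\}$. Theorem 5 shows that a bound that is uniform over instances cannot ignore this constant.

**Proposition 1.** *Conditions (Z1) and (Z2) imply Assumptions 1–3.*

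### 3.2 Robust Fair Algorithm

Epoch $q=1,2,\dots$ consists of the rounds $t\le T$ with $2^{q-1}\le t<2^q$. Its nominal length, tolerance and bandwidth are
$$n_q=2^{q-1},\qquad \epsilon_q=\Big(\frac{\Lambda}{n_q}\Big)^{\frac\beta{2\beta+d}}+\Big(\frac C{n_q}\Big)^{\frac\beta{\beta+d}},\qquad h_q=\epsilon_q^{1/\beta}.$$

After a completed epoch with $\epsilon_q\le1$, cover $[0,1]^d$ by at most $(2/h_q)^d$ disjoint grid cubes of side $h_q$. For a cube $Q$ with center $x_Q$, let $Q^*$ be the closed concentric cube of side $3h_q$. Let $U(x)\in\mathbb R^M$ list the monomials of $(x-x_Q)/(2h_q)$ of degree at most $\ell$.

For arm $k$, let $\mathcal T$ be the set of rounds of this epoch with $\pi_t=k$ and $x_t\in Q^*$, and let $G=\sum_{t\in\mathcal T}U(x_t)U(x_t)^{\mathrm T}$. If $G$ is singular, put $J_{q,k}(x)=\mathbb R$ for $x\in Q$. Otherwise define weights $w_t(x)=U(x)^{\mathrm T}G^{-1}U(x_t)$ and the closed interval
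$$J_{q,k}(x)=\sum_{t\in\mathcal T}w_t(x)\tilde y_t\ \pm\ \Big(L(2\sqrt d\,h_q)^\beta\|w(x)\|_1+\sigma\sqrt{2M\lambda}\,\|w(x)\|_2+C\|w(x)\|_\infty\Big), \tag{3}$$
where $\lambda=\log(2^{d+1}KMT^3/\delta)$. The three terms account for bias, noise and corruption.

> **Algorithm 1.** Input: $T,\delta,C,\beta,L,\sigma$ and a slack $\gamma>0$.
>
> Set $I_k(x)=[0,1]$ for all $k$ and $x$. For $q=1,2,\dots$:
>
> 1. Call a nonempty set $S$ of arms *separated at $x$* if $\min I_i(x)-\max I_l(x)>\gamma\epsilon_q$ for all $i\in S$ and $l\notin S$. Let $\mathcal K_q(x)$ be the smallest separated set.
> 2. In each round $t$ of epoch $q$, draw $\pi_t$ uniformly from $\mathcal K_q(x_t)$.
> 3. If the epoch is complete and $\epsilon_q\le1$, replace $I_k(x)$ by $J_{q,k}(x)$ wherever the latter is shorter.

Step 1 is well defined. The set of all arms is separated. Any two separated sets are nested, since otherwise two intervals would each lie strictly above the other. The intervals only need to be evaluated at the contexts that arrive.

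### 3.3 Fairness Guarantee and Regret Analysis

**Theorem 1 (Fairness).** *For every $\gamma>0$, Algorithm 1 is $(\delta,C)$-fair on all instances with $f\in\mathcal H(L)$, whatever the context distribution.*

**Theorem 2 (Instance-Wise Upper Bound).** *Suppose Assumptions 1–3 hold. There is a constant $\gamma_0$ such that Algorithm 1 with any fixed $\gamma\ge\gamma_0$ satisfies, against every adversary with budget $C$,*
$$V_k(x)\lesssim\min\{T,N(\Delta_k(x))\}\qquad\text{for all arms }k\text{ and all }x\in\mathcal X.$$
*In particular, $R_T\lesssim\Phi_T$.*

No margin condition is assumed, and the algorithm benefits from whatever margin the instance has. For example, if all positive gaps exceed a constant, the regret is $O(\Lambda+C)$. A slack that is too small may increase regret, but it cannot break fairness.

### 3.4 Price of Fairness and Optimality Analysis

The next result applies to every instance that lies strictly inside the Hölder class.

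**Theorem 3 (Instance-Wise Lower Bound).** *Let $\mu$ have density at most $p_{\max}$, let the noise be $\mathcal N(0,\sigma^2)$, and fix $\eta>0$. Consider any policy that is $(\delta,C)$-fair for this $\mu$, this noise and all rewards in $\mathcal H(L)$. For every $f\in\mathcal H(L-\eta)$ with values in $[0,1-\eta]$, and with no corruption at all,*
$$V_k(x)\gtrsim\min\{T,N(\Delta_k(x))\}\qquad\text{for all arms }k\text{ and all }x\in\mathcal X,$$
*where the constant also depends on $\eta$. In particular, $R_T\gtrsim\Phi_T$.*

On any instance covered by both theorems, no policy with the fairness guarantee of Theorem 1 improves on Algorithm 1 by more than a constant factor. This includes policies designed for that instance. Theorem 3 also settles the question of an unknown budget.

**Corollary 1 (No Adaptation to the Budget).** *In the setting of Theorem 3, a policy that is fair against all budgets up to $\bar C\le T$ has uncorrupted regret at least of the order of $\Phi_T$ evaluated at $C=\bar C$. If $\bar C=T$, its regret is at least of order $T\sum_k\int\Delta_k\,d\mu$, the order of uniformly random play.*

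The last statement holds because $N(u)\ge T$ for all $u\le1$ when $C=T$.

## 4 Minimax Regret under Uniform Fairness

### 4.1 Exact Rates in All Regimes

As in Zhang and Wang (2026), we now take $\beta>1$ and $0<\alpha\le1$.

**Assumption 4 (Margin).** $\mu(0<|f_i-f_k|\le u)\le C_0u^\alpha$ for all arms $i\ne k$ and all $u>0$.

Let $\mathcal P$ be the class defined by Assumptions 1–4. Let $\mathcal P_Z$ be the class defined by (Z1), (Z2) and Assumption 4. For either class, let $R_T^*$ be the infimum, over policies that are $(\delta,C)$-fair on that class, of the largest regret over its instances and all adversaries. These policies need not be fair outside the class, so Theorem 3 does not apply to them directly.

Define
$$m(u)=\begin{cases}u^{1/j},& d=1,\ \alpha\beta>1,\text{ with } j\text{ the largest odd integer}\le1/\alpha,\\ u\log(2/u),& d=2,\ \alpha\beta>2,\ \tfrac23<\alpha<1,\\ u^\alpha,&\text{otherwise.}\end{cases}$$

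**Proposition 2.** *There is a constant $\rho_0>0$ such that, if $\rho\le\rho_0$, every instance in $\mathcal P$ satisfies $\mu(0<\Delta_k\le u)\lesssim m(u)$ for all $k$ and $0<u\le1$.*

The two exceptional cases arise as follows. When $\alpha\beta>d$, a reward difference cannot be flat beyond order $d/\alpha$ at a point where it is nonzero. Coverage forces it to change sign near a small gap. In one dimension this leaves only zeros of odd order. In two dimensions with $\alpha>2/3$ it leaves only transversal crossings and saddles.

**Theorem 4 (Minimax Regret).** *Let $\zeta=(\Lambda/T)^{\beta/(2\beta+d)}$. Then*
$$R_T^*(\mathcal P)\ \asymp\ T\zeta\,m(\zeta)+\begin{cases}\chi_{C,T},&\alpha\beta<d,\\ C\log(2T/C),&\alpha\beta=d,\\ C,&\alpha\beta>d,\end{cases} \tag{4}$$
*where the second term is zero if $C=0$. When $\alpha\beta>d$, the same holds for $R_T^*(\mathcal P_Z)$.*

*The upper bound is attained by Algorithm 1 on both classes, in all regimes and for all values of the class constants. The lower bounds hold when $\theta\in(1/\beta,1/\ell]$, the constants $C_0,A,\tilde c,p_{\max}$ are large enough, and $\kappa,c_0,r_0,p_{\min}$ are small enough, in terms of $\alpha,\beta,d,L,L_1$ only.*

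### 4.2 Fairness without Coverage

Regular optimal regions are the geometric condition under which Hu et al. (2022) obtain regret $\widetilde O(\psi_T)$ without fairness. They are not enough for fair policies. Let $\mathcal P_{\rm loc}$ be defined like $\mathcal P_Z$, except that the growth inequality is imposed only within a fixed distance $\mathfrak r<1/4$ of $\mathcal R_k$.

**Theorem 5 (A Polynomial Loss).** *Let $K=3$, $d\ge2$, $\alpha=1/2$, $2<\beta\le2d$ and $C=0$. For class constants as in Theorem 4 and all large $T$,*
$$R_T^*(\mathcal P_{\rm loc})\gtrsim\psi_T\cdot T^{\frac{\beta(\beta-2)}{2(2\beta+d)(2\beta+d-1)}}.$$

In the hard instance two arms tie and a third is slightly worse on a thin strip. Knowing that the third arm is not optimal does not permit dropping it, because it might still rank second. The theorem is consistent with the bound of Zhang and Wang on each fixed instance, since here $c_{\mathfrak r}\to0$ as $T\to\infty$. It shows that their minimax statement requires $c_{\mathfrak r}$ to be treated as a class constant, as it is in $\mathcal P_Z$.

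## 5 Conclusions and Discussion

Under coverage, the cost of attack-resistant fairness is local. Each arm must be exposed at each context for its certification time, and no more is needed. This gives exact minimax rates and rules out adaptation to the realized corruption.

Some questions remain. Our constants are not sharp in $K$. The minimax lower bounds assume $\theta\le1/\ell$, and a stronger prescribed growth exponent may permit smaller rates. We have also not determined the exact rate on $\mathcal P_{\rm loc}$.

# Supplemental Material

## A Technical Proofs

Fix a $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathcal B(0,1/2)$ and vanishes outside $\mathcal B(0,1)$. By scaling, $u\varphi((\cdot-x)/h)$ satisfies the inequality in Assumption 1 with constant $L_\varphi uh^{-\beta}$, where $L_\varphi$ depends only on $\beta$ and $d$. The same holds for fixed integer powers of $\varphi$, with a different constant.

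### A.1 Proofs in Section 3

#### A.1.1 Supporting Lemmas

The schedule satisfies
$$\epsilon_1\ge1,\qquad \epsilon_{q+1}<\epsilon_q\le2\epsilon_{q+1},\qquad \epsilon_q\ge\rho,\qquad n_qh_q^d\epsilon_q^2\ge\Lambda,\qquad n_qh_q^d\epsilon_q\ge C. \tag{5}$$
When $\epsilon_q\le1$ this gives $h_q^{-d}\le T$. Hence the algorithm computes intervals for at most $2^dKT^2$ triples $(q,k,Q)$.

**Lemma 1.** *Let $\mu$ have density at most $p_{\max}$ and let $\kappa'>0$. There is $c>0$, depending only on $\kappa',p_{\max},d,\ell$, with the following property. Suppose $E\subseteq x+[-r,r]^d$, $\mu(E)\ge\kappa'r^d$ and $P(x')=\sum_{|s|\le\ell}\vartheta_s((x'-x)/r)^s$. Then $|P|\ge c\|\vartheta\|$ on a subset of $E$ of $\mu$-measure at least $\kappa'r^d/2$.*

*Proof.* By scaling, it suffices to show that $\mathrm{Leb}\{z\in[-1,1]^d:|\sum_s\vartheta_sz^s|<c\}\to0$ as $c\to0$, uniformly over $\|\vartheta\|=1$. If this failed, a convergent subsequence of coefficient vectors would yield a nonzero polynomial whose zero set has positive measure. $\square$

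**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta/T$, we have $f_k(x)\in J_{q,k}(x)$ for all computed intervals and all $x\in\mathcal X$.*

*Proof.* Fix $(q,k,Q)$. The sampling rule is frozen during the epoch. Conditioning on the earlier history and on the epoch's contexts and actions therefore leaves the law of the epoch's noises unchanged.

Suppose $G$ is invertible. Let $\xi=(\xi_{k,t})_{t\in\mathcal T}$, and let $\Pi$ be the orthogonal projection onto the $M$-dimensional column space of the matrix with rows $U(x_t)^{\mathrm T}$. Apply the sub-Gaussian tail bound to each vector of an orthonormal basis of this space. This gives $\|\Pi\xi\|_2\le\sigma\sqrt{2M\lambda}$, except with probability $2Me^{-\lambda}$.

Let $x\in Q\cap\mathcal X$. Since $\sum_tw_t(x)U(x_t)=U(x)$, the weights reproduce polynomials of degree at most $\ell$. Also $P_x(x)=f_k(x)$. Hence
$$\sum_tw_t(x)\tilde y_t-f_k(x)=\sum_tw_t(x)\big(f_k(x_t)-P_x(x_t)\big)+w(x)^{\mathrm T}\Pi\xi+\sum_tw_t(x)c_t,$$
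where we used $\Pi w(x)=w(x)$. We have $\|x_t-x\|\le2\sqrt d\,h_q$ and $\sum_t|c_t|\le C$. So the three terms are bounded by the three terms in (3), for all such $x$ at once. A union bound over the triples gives failure probability at most $2^dKT^2\cdot2Me^{-\lambda}=\delta/T$. $\square$

Call a triple $(q,k,Q)$ *rich* if $\mu(Q^*\cap\{x:k\in\mathcal K_q(x)\})\ge\kappa h_q^d$.

**Lemma 3.** *Under Assumption 2 there are constants $\epsilon_*\in(0,1]$ and $c_1$, independent of $\gamma$, such that the following holds with probability at least $1-1/T$. For every rich triple from a completed epoch with $\epsilon_q\le\epsilon_*$, the interval $J_{q,k}(x)$ has length at most $c_1\epsilon_q$ for all $x\in Q$.*

*Proof.* Richness is determined before epoch $q$. Condition on that history and drop the index $q$. Then $G$ is a sum of $n$ i.i.d. positive semidefinite matrices. Each has norm at most $M$, because $\|U\|_2^2\le M$ on $Q^*$. An active arm is drawn with probability at least $1/K$, so Lemma 1 gives $\lambda_{\min}(\mathbb EG)\ge c\,nh^d$.

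For such a sum, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P\big(\lambda_{\min}(G)\le\tfrac12\lambda_{\min}(\mathbb EG)\big)\le M\exp\big(-\lambda_{\min}(\mathbb EG)/(8M)\big).$$
Together with the scalar Chernoff bound, this yields
$$\lambda_{\min}(G)\ge c\,nh^d/2\qquad\text{and}\qquad|\mathcal T|\le2\cdot3^dp_{\max}nh^d,$$
except with probability $(M+1)e^{-c'nh^d}$. By (5), $nh^d\ge\Lambda/\epsilon_*^2\ge\log T/(2\epsilon_*^2)$. For small $\epsilon_*$ the failure probability is thus at most $1/(2^dKT^3)$, and we take a union bound over the triples.

On the resulting event, $\|w(x)\|_\infty\lesssim(nh^d)^{-1}$. Hence $\|w(x)\|_1\lesssim1$ and $\|w(x)\|_2\lesssim(nh^d)^{-1/2}$. Since $\lambda\lesssim\Lambda$, the length of (3) is at most a constant times
$$h^\beta+\sqrt{\frac{\Lambda}{nh^d}}+\frac C{nh^d},$$
which is at most $3\epsilon$ by (5). $\square$

The next lemma is used for the lower bounds in Theorems 3 and 4.

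**Lemma 4.** *Let $\mu$ have density at most $p_{\max}$ and let the noise be $\mathcal N(0,\sigma^2)$. Fix $f$, $k$ and $x$ with $u=\Delta_k(x)>0$. Suppose that $f'$ differs from $f$ only in arm $k$, that arm $k$ is optimal at $x$ under $f'$, and that*
$$|f_k'-f_k|\le Hu\,\mathbb I_{\mathcal B(x,Hu^{1/\beta})}\quad\text{on }\mathcal X.$$
*If a policy is $(\delta,C)$-fair on $f'$, then on the uncorrupted instance $f$ it satisfies $V_k(x)\gtrsim\min\{T,N(u)\}$, with a constant depending on $H$.*

*Proof.* Let $\mathbb P$ be the law of the uncorrupted history under $f$, and let $E_t=\{p_t(k\mid x)<1/K\}$. A fair rule gives every optimal arm probability at least $1/K$. So under $f'$ and any adversary, $E_t$ has probability at most $\delta$.

Let $t-1\le cN(u)$ for a small constant $c$. We claim that $\mathbb P(E_t)\le1/2$. By (1), one of the following cases holds.

*Case 1: $t-1\le2c\Lambda u^{-2-d/\beta}$.* Let $\mathbb P'$ be the uncorrupted law under $f'$. By the chain rule, the divergence between the laws of the first $t-1$ rounds satisfies
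$$\mathrm{KL}(\mathbb P,\mathbb P')\le\frac{t-1}{2\sigma^2}\int(f_k'-f_k)^2d\mu\lesssim(t-1)u^{2+d/\beta}.$$
It is at most $\Lambda/4$ if $c$ is small. For any event $E$ with $\mathbb P'(E)\le\delta$, data processing gives
$$\mathbb P(E)\,\Lambda\le\mathrm{KL}(\mathbb P,\mathbb P')+\log2. \tag{6}$$
Since $\log2\le\Lambda/4$, the claim follows.

*Case 2: $C>0$ and $t-1\le2cCu^{-1-d/\beta}$.* Under $f'$, let the adversary play $c_s=(f_k-f_k')(x_s)\mathbb I\{\pi_s=k\}$, stopping permanently if this would exceed its budget. Couple this experiment with $\mathbb P$ through common contexts, noises and randomization. The observed histories agree through round $t-1$ unless $\sum_{s<t}|f_k'-f_k|(x_s)>C$. This sum has mean $\lesssim(t-1)u^{1+d/\beta}$. For small $c$, Markov's inequality bounds the probability of disagreement by $1/4$. Thus $\mathbb P(E_t)\le\delta+1/4\le1/2$.

It follows that $\mathbb E\,p_t(k\mid x)\ge1/(2K)$ in at least $\min\{T,cN(u)\}$ rounds. $\square$

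#### A.1.2 Proof of Proposition 1

Assumption 1 holds with the Taylor polynomials. Regularity and the lower density bound give $\mu(\mathcal R_k\cap\mathcal B(x,r))\gtrsim r^d$ for $x\in\mathcal R_k$ and $r\le1$. Since the optimal regions cover $\mathcal X$, Assumption 2 follows.

Take $A=\max\{1,2\tilde c\}$, and let $x,u,h$ be as in Assumption 3. The inequality $Au^\theta\le u^{1/\beta}$ forces $u\le1$, so $h\le1$. If $\sup\Delta_k\le\rho$, then $\{\Delta_k\le Au\}=\mathcal X$ and Assumption 2 applies. Otherwise some $x_0\in\mathcal R_k$ satisfies $\|x-x_0\|\le\tilde cu^\theta\le h/2$. Then $\mathcal B(x,h)$ contains $\mathcal R_k\cap\mathcal B(x_0,h/2)$, which has measure $\gtrsim h^d$. $\square$

#### A.1.3 Proof of Theorem 1

On the event of Lemma 2, every stored interval $I_k(x)$ contains $f_k(x)$. Hence
$$i\in\mathcal K_q(x),\ l\notin\mathcal K_q(x)\quad\Longrightarrow\quad f_i(x)-f_l(x)>\gamma\epsilon_q>0. \tag{7}$$
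These are the only pairs of arms that receive different probabilities. $\square$

#### A.1.4 Proof of Theorem 2

Work on the events of Lemmas 2 and 3, which both hold with probability at least $1-2/T$. Put $D=\max\{8Kc_1,2/\epsilon_*\}$. Since $\theta>1/\beta$, there is $\bar\epsilon\in(0,1]$ such that $A(D\epsilon)^\theta\le\epsilon^{1/\beta}$ for all $\epsilon\le\bar\epsilon$. Set $\gamma_0=\max\{AD,1/\bar\epsilon\}$. None of these constants depends on $\gamma$.

**Step 1. Nearly optimal arms are measured accurately.** We show that, for every completed epoch $p$ and every arm $l$,
$$\epsilon_p\le\epsilon_*\ \text{ and }\ \Delta_l(x)\le D\epsilon_p\quad\Longrightarrow\quad|J_{p,l}(x)|\le c_1\epsilon_p. \tag{8}$$
Let $Q$ be the cube containing $x$, so that $\mathcal B(x,h_p)\subseteq Q^*$. By Lemma 3 it suffices to show that $(p,l,Q)$ is rich. By (7), arm $l$ is active on all of $\{\Delta_l\le\gamma\epsilon_p\}$.

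If $\epsilon_p>\bar\epsilon$, then $\gamma\epsilon_p>1$. This set is then $\mathcal X$, and Assumption 2 gives richness. If $\epsilon_p\le\bar\epsilon$, Assumption 3 applies with $u=D\epsilon_p\ge\rho$ and $h=h_p$. It gives richness because $Au\le\gamma\epsilon_p$.

**Step 2. Inferior arms are dropped on time.** Fix $x$, $k$ and $q$ with $u=\Delta_k(x)>2K\gamma\epsilon_q$. We show that $k\notin\mathcal K_q(x)$, omitting the argument $x$.

For any arm $l$, put $v=\max\{\Delta_l,u\}\le1$. Then $D\epsilon_1\ge v>D\epsilon_q$, so some $p<q$ satisfies $D\epsilon_p\ge v>D\epsilon_{p+1}$. By (5), $\epsilon_p\le2v/D\le\epsilon_*$. Thus (8) applies, and at the start of epoch $q$,
$$|I_l|\le\frac{2c_1v}D\le\frac{\max\{\Delta_l,u\}}{4K}. \tag{9}$$

Both $0$ and $u$ occur among the $K$ gaps. Hence there are consecutive gap values $g_-<g_+\le u$ with $g_+-g_-\ge u/K$. Let $S=\{i:\Delta_i\le g_-\}$. For $l\notin S$ we have $\Delta_l\ge g_+$, so $\max\{\Delta_l,u\}\le u+\Delta_l-g_+$. For $i\in S$ and $l\notin S$, inequality (9) then gives
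$$\min I_i-\max I_l\ \ge\ \Delta_l-g_--\frac u{4K}-\frac{u+\Delta_l-g_+}{4K}\ \ge\ g_+-g_--\frac u{2K}\ \ge\ \frac u{2K}\ >\ \gamma\epsilon_q.$$
So $S$ is separated. Since $k\notin S$, we have $k\notin\mathcal K_q$.

**Step 3. Exposure.** Suppose $p_t(k\mid x)>0$ in a round $t$ of epoch $q$. By Step 2, one of the two terms of $\epsilon_q$ is at least $\Delta_k(x)/(4K\gamma)$. Therefore
$$t<2n_q\le2(4K\gamma)^{2+d/\beta}N(\Delta_k(x)).$$
The failure event adds at most $T\cdot2/T=2$ to $V_k(x)$. Since $N\ge1$ on $[0,1]$, the exposure bound follows. Identity (2) gives the regret bound. $\square$

#### A.1.5 Proof of Theorem 3

Let $u=\Delta_k(x)$. If $u=0$, fairness on $f$ itself gives $V_k(x)\ge(1-\delta)T/K$.

If $0<u\le\eta$, let $f_k'=f_k+u\varphi((\cdot-x)/h)$ with $h=(L_\varphi u/\eta)^{1/\beta}$. If $u>\eta$, let $f'_k\equiv1$. In both cases $f'\in\mathcal H(L)$, its values lie in $[0,1]$, and arm $k$ is optimal at $x$. Lemma 4 applies with
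$$H=\max\{1,\ 1/\eta,\ (L_\varphi/\eta)^{1/\beta},\ \sqrt d\,\eta^{-1/\beta}\}.$$
Identity (2) gives the regret bound. $\square$

### A.2 Proofs in Section 4

#### A.2.1 Supporting Lemma

Let $\mathcal B(z_i,4r_i)$ be balls with disjoint interiors inside a cube $Q$. Call the interior of $\mathcal B(z_i,2r_i)$ a *hole*, and call $\mathcal B(z_i,r_i)$ a *plateau*. The *background* $\mathcal X_0$ is $Q$ with all holes removed.

**Lemma 5.** *The union of $\mathcal X_0$ with any collection of plateaus is regular, with constants depending only on $d$ and $Q$.*

*Proof.* Each shell $\{2r_i\le\|\cdot-z_i\|\le4r_i\}$ lies in $\mathcal X_0$ and has at least the volume of its hole. Let $x\in\mathcal X_0$, and let $r$ be at most the side of $Q$.

Suppose $\mathcal B(x,r/2)$ meets a hole with $r_i\ge r/16$. Then it contains a boundary point of that hole. The ball of radius $r/16$ that touches the hole from outside at this point lies in the shell and in $\mathcal B(x,r)$.

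Otherwise every hole that meets $\mathcal B(x,r/2)$ has its shell inside $\mathcal B(x,r)$. Hence $2\,\mathrm{Leb}(\mathcal X_0\cap\mathcal B(x,r))\ge\mathrm{Leb}(Q\cap\mathcal B(x,r/2))\gtrsim r^d$.

Finally, let $x$ lie in plateau $i$. If $r\le4r_i$, the plateau itself has volume $\gtrsim r^d$ in $\mathcal B(x,r)$. If $r>4r_i$, then $\mathcal B(x,r)\supseteq\mathcal B(x',r/2)$ for some $x'\in\mathcal X_0$. $\square$

#### A.2.2 Proof of Proposition 2

In the third case of the definition of $m$, sum Assumption 4 over the arms. Consider the first two cases. There $\alpha\beta>d$, so $n=\lfloor d/\alpha\rfloor\le\ell$. In the second case $n=2$. It suffices to treat $u\le u_0$ for a small constant $u_0$.

**Step 1. Extension to $\mathbb R^d$.** Fix an arm. On $\mathcal X\cap\mathcal B(x,1)$ we have $|P_x|\le1+L$. By Lemma 1 and Assumption 2, the coefficients of $P_x$ are bounded uniformly in $x$.

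For $x,x'\in\mathcal X$ at distance $r\le1$, we have $|P_x-P_{x'}|\le L(1+2^\beta)r^\beta$ on $\mathcal X\cap\mathcal B(x,r)$. Lemma 1 then gives
$$|D^s(P_x-P_{x'})(x)|\lesssim\|x-x'\|^{\beta-|s|},\qquad|s|\le\ell.$$
For $r>1$ this follows from boundedness.

Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4) states that a bounded family of polynomials on a closed set with this property is the family of Taylor polynomials of a function on $\mathbb R^d$. That function has bounded derivatives up to order $\ell$, and those of order $\ell$ are Hölder continuous with exponent $\omega=\beta-\ell$. All bounds depend only on the constants above. We replace each $f_k$ by this extension.

Now fix $x\in\mathcal X$ with $0<\Delta_k(x)\le u$. Let $i$ be optimal at $x$, and put $\tau=f_i-f_k$.

**Step 2. Some derivative of order at most $n$ is large.** Let $F(r)=\max_{|s|\le\ell}|D^s\tau(x)|r^{|s|}$. Apply Lemma 1 to the Taylor polynomial of $\tau$ at $x$. It shows that there is a constant $c_2$ with the following property. If $r\le1$ and $F(r)\ge c_2r^\beta$, then $0<|\tau|\lesssim F(r)$ on a subset of $\mathcal B(x,r)$ of measure at least $\kappa r^d/2$. By Assumption 4,
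$$F(r)\ge c_2r^\beta\quad\Longrightarrow\quad F(r)\ge c_3r^{d/\alpha}. \tag{10}$$

Since $d/\alpha<\beta$, there is a constant $r_1\le1$ with $c_3r^{d/\alpha}>c_2r^\beta$ on $(0,r_1]$. The ratio $F(r)/r^\beta$ is continuous. It tends to infinity as $r\to0$ because $\tau(x)>0$, and by (10) it never equals $c_2$ on $(0,r_1]$. Hence $F(r)\ge c_3r^{d/\alpha}$ on this whole interval.

The terms of $F$ with $|s|>n$ are $O(r^{n+1})$, and $n+1>d/\alpha$. Taking $r$ to be a small constant gives
$$\max_{|s|\le n}|D^s\tau(x)|\ge c_4. \tag{11}$$

**Step 3. Coverage excludes one-sided contact.** Suppose $n$ is even. Let $r$ be a small constant, and assume $u,\rho\le r^\beta$. Call $x$ *degenerate* if

- $d=1$ and $|\tau^{(s)}(x)|\le r^{n+\omega}$ for all $1\le s<n$; or
- $d=2$ and both $\|\nabla\tau(x)\|$ and the smaller singular value of $\nabla^2\tau(x)$ are at most $r^{2+\omega}$.

Note that $\tau(x)\le r^\beta\le r^{n+\omega}$. At a degenerate point, (11) and Taylor's formula give a unit vector $v_0$ and a number $b$ with $|b|\gtrsim1$ such that
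$$\tau(x+v)=b\langle v_0,v\rangle^n+O(r^{n+\omega})\qquad\text{for }\|v\|\le r.$$
The implied constants do not depend on $r$.

For small $r$ we have $Ar^{\beta\theta}\le r$, so Assumption 3 applies at level $r^\beta$ with $h=r$. If $b>0$, apply it to arm $k$ and use $\tau\le\Delta_k$. If $b<0$, apply it to arm $i$ and use $-\tau\le\Delta_i$. Either way, $\operatorname{sign}(b)\tau\le Ar^\beta$ on a subset of $\mathcal B(x,r)$ of measure at least $\kappa r^d$.

Because $n$ is even, this subset lies in the slab $|\langle v_0,v\rangle|\lesssim r^{1+\omega/n}$. Its measure is therefore $O(r^{d+\omega/n})$, a contradiction for small $r$. Fix such an $r$ and take $u_0,\rho_0\le r^\beta$. Then $x$ is not degenerate.

**Step 4. Dimension one.** Take also $u_0<c_4$. If $n$ is odd then $j=n$, and we use (11). If $n$ is even then $j=n-1$, and we use Step 3. In both cases $|\tau^{(s)}(x)|\gtrsim1$ for some $1\le s\le j$.

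Split $[0,1]$ into $O(1)$ intervals so short that this bound persists, up to a factor $2$, on the interval containing $x$. The classical sublevel estimate (see Carbery et al., 1999) states that if $|\tau^{(s)}|\ge c$ on an interval, then the part of that interval where $|\tau|\le u$ has length $O_s((u/c)^{1/s})$. Summing over the intervals, the orders $s$ and the arms $i$ gives $O(u^{1/j})$.

**Step 5. Dimension two.** Split $[0,1]^2$ into $O(1)$ small squares. By Step 3 and the Hölder continuity of the derivatives, one of two things holds on the square containing $x$.

The first is that a partial derivative of $\tau$ is bounded away from zero. Then $\{|\tau|\le u\}$ has area $O(u)$ in that square.

The second is that $\|\nabla\tau(x')-\nabla\tau(x'')\|\gtrsim\|x'-x''\|$ on the square. Then $\{\|\nabla\tau\|\le2v\}$ has diameter $O(v)$ there, for each $v>0$. In particular, the part where $\|\nabla\tau\|\le\sqrt u$ has area $O(u)$. For each $v=2^s\sqrt u$ with $s\ge0$, cover $\{v\le\|\nabla\tau\|\le2v\}$ by $O(1)$ axis-parallel squares of side $cv$ that meet it. The Hessian is bounded, so for small $c$ one partial derivative has absolute value at least $v/2$ throughout each of these squares. By Fubini's theorem, each contributes area $O(v\cdot u/v)=O(u)$ to $\{|\tau|\le u\}$. The gradient is bounded, so only $O(\log(2/u))$ values of $v$ occur.

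Summing over the squares and the arms $i$ completes the proof. $\square$

#### A.2.3 Proof of Theorem 4

**Step 1. A dyadic sum.** Let
$$\Sigma=\sum_{u\in\{1,1/2,1/4,\dots\}}u\,m(u)\min\{T,N(u)\}.$$
Up to a factor $2$, the minimum equals $\min\{T,\Lambda u^{-2-d/\beta}\}+\min\{T,Cu^{-1-d/\beta}\}$. In the first of the two resulting sums, the terms decay geometrically on both sides of $u=\zeta$. That sum has order $T\zeta m(\zeta)$.

For the second sum, let $C>0$ and $u_C=(C/T)^{\beta/(\beta+d)}$. If $m(u)=u^\alpha$, the sum has order $C\sum_{u\ge u_C}u^{\alpha-d/\beta}$. This has order $\chi_{C,T}$, $C\log(2T/C)$ or $C$ in the three regimes. In the two exceptional cases, $m(u)\lesssim u^\alpha$ and $\alpha\beta>d$, and the term $u=1$ has order $C$. So the sum again has order $C$. Thus $\Sigma$ has the order of the right side of (4).

**Step 2. Upper bound.** If $\rho\le\rho_0$, Theorem 2 and Proposition 2 give $R_T\lesssim\Phi_T\lesssim\Sigma$. If $\rho>\rho_0$, then $\zeta\gtrsim1$ or $C\gtrsim T$, so $\Sigma\gtrsim T\ge R_T$. Theorem 1 gives fairness, and Proposition 1 transfers the bound to $\mathcal P_Z$.

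**Step 3. Reduction for the lower bound.** We use Gaussian noise and uniform contexts on a set $\mathcal X$. The rewards are
$$f_2=\tfrac12-a\tau,\qquad f_k=\tfrac12\quad(k\ne2).$$
All functions $\tau$ below have uniformly bounded values, Hölder constants and Lipschitz constants. A small constant $a>0$ therefore ensures the required smoothness and range.

It suffices to find an instance in the class, a geometric sequence $u_n\downarrow0$ with constant first term and ratio, and disjoint sets $W_n$ such that

1. $\Delta_2\asymp u_n$ on $W_n$, and $\mu(W_n)\gtrsim m(u_n)$;
2. each $x\in W_n$ has an alternative $f'$ *in the class* that satisfies Lemma 4 for arm 2, with a constant $H$.

Lemma 4 and (2) then give $R_T\gtrsim\sum_nu_nm(u_n)\min\{T,N(u_n)\}\asymp\Sigma$. The last relation holds because the summand changes by a bounded factor when $u$ does.

**Step 4. The case $\alpha\beta\le d$.** Choose disjoint parallel slabs in $[0,1]^d$ of thickness $c'2^{-n\min\{\alpha\beta,1\}}$ for $n\ge0$. If $c$ is small, slab $n$ holds $\lceil2^{n(d-\alpha\beta)}\rceil$ disjoint balls of radius $4r_n$, where $r_n=c2^{-n}$.

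Let $\mathcal X$ be the background together with all plateaus. Put $\tau=r_n^\beta$ on the plateaus of level $n$, and $\tau=0$ on the background. Let $W_n$ be the union of the plateaus of level $n$, and let $u_n=r_n^\beta$. Then $\mu(W_n)\asymp r_n^{\alpha\beta}=u_n^\alpha$. The alternative for $x\in W_n$ sets $\tau=0$ on the plateau containing $x$.

All these instances lie in $\mathcal P$. A plateau of radius $r_n$ is at distance at least $r_n$ from the rest of $\mathcal X$. Hence $|\tau(x)-\tau(x')|\le\|x-x'\|^\beta$ on $\mathcal X$, which gives Assumption 1 with constant polynomials. Lemma 5 gives Assumption 2. If $\Delta_k(x)\le u$ and $h\le u^{1/\beta}$, then $\Delta_k\le2u$ on $\mathcal X\cap\mathcal B(x,h)$, which gives Assumption 3. Summing the geometric masses $\mu(W_n)$ gives Assumption 4.

In the remaining steps $\alpha\beta>d$. We construct instances in $\mathcal P_Z$, which also serve for $\mathcal P$ by Proposition 1. Translate the unit cube to $[-\frac12,\frac12]^d$ and write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$.

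**Step 5. The case $d=2$, $2/3<\alpha<1$.** Here $\beta>2$. Let $\mathcal X$ be the whole square and let $\tau=zy$. Each optimal region is a union of two quadrants of the square and is regular. The distance to either region is at most $\min\{|z|,|y|\}\le|\tau|^{1/2}$, so (Z2) holds for $\theta\le1/\ell\le1/2$. Also $\mu(|\tau|\le t)\lesssim t\log(2/t)\lesssim t^\alpha$ for $t\le1$.

For dyadic $u=u_n$ below a small constant, put $h=u^{1/\beta}$ and
$$W_n=\{\sqrt h\le z\le\tfrac14,\ u/2<zy\le u\}.$$
Then $\mu(W_n)\asymp u\log(2/u)$. For $x_0\in W_n$, take $\tau'=\tau-u\varphi((\cdot-x_0)/h)$, so that $\tau'(x_0)\le0$.

We can write $\tau'=\tau\circ\Psi$, where $\Psi(z,y)=(z,\,y-b(z,y))$ and $b=u\varphi((\cdot-x_0)/h)/z$. On the support of $b$ we have $z\ge\sqrt h/2$, so $\|\nabla b\|\lesssim uh^{-3/2}$. This is at most $1/2$ for small $u$. The support also lies inside the square. Thus $\Psi$ is a bijection of the square, and both $\Psi$ and its inverse are $2$-Lipschitz. Such a map preserves regularity, growth and the margin condition up to constants. Hence the alternative lies in $\mathcal P_Z$.

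**Step 6. The remaining cases with $\alpha\beta>d$.** If $d=1$, take $j$ as in the definition of $m$ and put $\nu=1$. If $d\ge2$, choose an odd integer $j\in[1/\alpha,d/\alpha]$ and put $\nu=\alpha j$. Such a $j$ exists. The interval has length at least $2$ if $d\ge3$, or if $d=2$ and $\alpha\le1/2$. For $d=2$ we take $j=3$ if $1/2<\alpha\le2/3$, and $j=1$ if $\alpha=1$. In every case $j<\beta$, $1\le\nu\le d$ and $m(u)=u^{\nu/j}$.

Choose a compact set $S\subseteq[-\frac14,\frac14]^{d-1}$ whose $v$-neighborhood $S_v$ has volume $\asymp v^{\nu-1}$ for $v\le1$. For $d\ge2$, a product of $d-1$ self-similar Cantor sets of dimension $(d-\nu)/(d-1)$ will do, with a point or an interval at the two extreme dimensions. For $d=1$ there is no $z$-coordinate. Let
$$\mathcal X=\{(z,y):\operatorname{dist}(z,S)\le|y|\le\tfrac14\},\qquad\tau=y^j.$$

For dyadic $v_n$ below a small constant, put $W_n=\mathcal X\cap\{v_n/2<y\le v_n\}$ and $u_n=v_n^j$. Then $\mu(W_n)\asymp v_n^\nu=m(u_n)$. For $x_0=(z_0,y_0)\in W_n$, take
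$$\tau'=y^j-b^j,\qquad b=y_0\,\varphi\big((\cdot-x_0)/y_0^{j/\beta}\big).$$
Then $\tau'(x_0)=0$. The perturbation $b^j$ has height $y_0^j$ and radius $y_0^{j/\beta}$, so it has bounded Hölder constant and satisfies Lemma 4. Since $j<\beta$ and $y_0$ is small, we have $0\le b\le1/32$ and $\|\nabla b\|\le1/8$.

We verify membership in $\mathcal P_Z$ for every $b$ with these two bounds. The choice $b=0$ covers the base instance. Put $g=y-b$. Since $j$ is odd, $\tau'$ has the sign of $g$, and
$$|\tau'|\gtrsim|g|\,(|y|+|b|)^{j-1}\ge|g|^j. \tag{12}$$
The function $g$ increases at rate at least $1/\sqrt{10}-1/8>1/6$ along every direction in the cone $\Gamma=\{\|z\|\le3y\}$.

*Margin.* Let $t\le1$. If $\nu=1$, then (12) shows that $\{|\tau'|\le t\}$ meets each vertical line in length $O(t^{1/j})=O(t^\alpha)$. If $\alpha=1$ we may choose $j=1$, so that $\nu=1$. In the other cases $\nu=\alpha j<j$. The part of $\mathcal X$ with $|y|\le t^{1/j}$ has mass $O(t^\alpha)$. On a layer $v/2<|y|\le v$ we have $z\in S_v$, and $|\tau'|\le t$ forces $|g|\lesssim tv^{1-j}$. The layer therefore contributes $O(tv^{\nu-j})$. Summing over dyadic $v\ge t^{1/j}$ gives $O(t^\alpha)$.

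*Growth.* The set $\mathcal X$ is a union of double cones $D^+\cup D^-$, where $D^\pm=\{\|z-s\|\le\pm y\le1/4\}$ has apex $o=(s,0)$ and $s\in S$. Through any point $x$ of a double cone there is a path within it from height $-1/4$ to height $1/4$. The path consists of vertical segments and the segment between $x$ and $o$, so its directions lie in $\Gamma$. Along it $g$ passes from negative to positive values. Hence $g$ has a zero in $\mathcal X$ within distance $6|g(x)|$ of $x$. All arms are optimal at that zero. By (12), condition (Z2) holds with exponent $1/j$, and therefore with any $\theta\le1/\ell$.

*Regularity.* It suffices to work within one double cone, with $r\le1/32$.

First let $g(x)\ge0$, so that $x\in D^+$. If $y\le1/8$, then $\mathcal B(x,r)\cap(x+\{\|z\|\le y\})$ lies in $D^+\cap\{g\ge0\}$. If $y>1/8$, then all of $D^+\cap\mathcal B(x,r)$ does. Both sets have volume $\gtrsim r^d$.

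Next let $g(x)\le0$. The convex body $D^-$ lies in $\{g\le0\}$. This handles $x\in D^-$. It also handles $x\in D^+$ with $y\le r/4$, because then $\mathcal B(o,r/2)\subseteq\mathcal B(x,r)$. If $x\in D^+$ and $y>r/4$, consider the convex set $D^+\cap(x-\Gamma)$, which lies in $\{g\le0\}$. It has diameter $O(y)$, and it contains both $x$ and the ball of radius $y/10$ centered at $(s,y/2)$. Shrinking this ball toward $x$ gives a ball of radius $\gtrsim r$ inside the set and inside $\mathcal B(x,r)$.

Both optimal regions are thus nonempty and regular. This completes the proof. $\square$

#### A.2.4 Proof of Theorem 5

Work in $[-\frac12,\frac12]^d$ with $x=(z,y)$ and Gaussian noise. Put
$$v=\rho=T^{-\frac\beta{2\beta+d}},\qquad r=v^{1/\beta},\qquad u=v^{\frac{3\beta/2+d}{2\beta+d-1}},\qquad h=u^{1/\beta}.$$
Since $\beta>2$, we have $v\ll u\ll1$ and $\sqrt v\ll r\ll h$ as $T\to\infty$. These choices also give
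$$Tr^dv^2=1,\qquad h^{1-d}/u=Tu\sqrt v. \tag{13}$$

**Step 1. The instances.** In the cube $[-\frac18,\frac18]^d$, place $n\asymp r^{1-d}$ plateaus of radius $r$, with centers $o_i$ on a grid of spacing $8r$ in the hyperplane $y=0$. Let $\mathcal X_1$ be the background together with these plateaus, and let $\mathcal X_2=[\frac38,\frac12]^d$. Contexts are uniform on $\mathcal X=\mathcal X_1\cup\mathcal X_2$.

In the base instance, $f_1=f_2=\frac12$. The third arm has $f_3=\frac12-a(u+y^2)$ on $\mathcal X_1$ and $f_3=\frac12$ on $\mathcal X_2$. Alternative $i$ lowers $f_2$ by $2av$ on plateau $i$ and raises $f_3$ by $a(u-v)\varphi((\cdot-o_i)/h)$. A small constant $a\le1/2$ ensures the required smoothness and range.

In alternative $i$ we have $f_1-f_3\ge a(v+y^2)$ on $\mathcal X_1$. Its optimal regions are therefore $\mathcal X$, $\mathcal X$ without plateau $i$, and $\mathcal X_2$. They are regular by Lemma 5. Arms 1 and 2 have gaps at most $\rho$. The local growth condition for arm 3 is vacuous, since $\operatorname{dist}(\mathcal X_1,\mathcal X_2)>\mathfrak r$.

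For the margin condition, $f_1-f_2$ equals $2av$ on a set of mass $O(v^{d/\beta})=O(\sqrt v)$ and vanishes elsewhere. On plateau $i$,
$$f_2-f_3=a(y^2-v). \tag{14}$$
All other nonzero differences are at least $ay^2$ in absolute value. So Assumption 4 holds with $\alpha=1/2$, and each alternative lies in $\mathcal P_{\rm loc}$. The same checks apply to the base instance.

**Step 2. Indistinguishability.** Let $R$ be the regret of a fair policy on the base instance, and let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the history under the base instance and alternative $i$. We claim that $R\gtrsim Tu\sqrt v$. By (13) we may assume that $R\le h^{1-d}/u$.

Let $N_i$ be the expected number of pulls of arm 3 in $\mathcal B(o_i,h)$ under $\mathbb P_0$. Each such pull costs at least $au$, and each context lies in $O((h/r)^{d-1})$ of these balls. Hence
$$\frac1n\sum_iN_i\lesssim\frac{h^{d-1}R}u\le u^{-2}.$$
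By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\lesssim Tr^dv^2+u^2N_i$. By (13) and Markov's inequality, this is $O(1)$ for at least half of the indices $i$.

**Step 3. Forced exposure.** Fix such an $i$, a round $t$, and a context $x$ in plateau $i$ with $y^2\le v$. By (14), $f_3(x)\ge f_2(x)$ in alternative $i$. So the event $\{p_t(2\mid x)>p_t(3\mid x)\}$ has $\mathbb P_i$-probability at most $\delta$. By (6), its $\mathbb P_0$-probability is $O(1/\Lambda)$, which is at most $1/4$ for large $T$.

Arms 1 and 2 tie in the base instance, so $p_t(1\mid x)=p_t(2\mid x)$ with $\mathbb P_0$-probability at least $1-\delta$. Therefore $p_t(3\mid x)\ge1/3$ with $\mathbb P_0$-probability at least $1/2$.

These contexts have total mass $\gtrsim nr^{d-1}\sqrt v\asymp\sqrt v$, and $\Delta_3\ge au$ on them. This proves the claim. Finally, $Tu\sqrt v=Tv^{3/2}\cdot(u/v)$, where $Tv^{3/2}=\psi_T$ and
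$$u/v=T^{\frac{\beta(\beta-2)}{2(2\beta+d)(2\beta+d-1)}}.\qquad\square$$
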